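# Characterizing and calibrating static Kaplan–Meier weights under proportional hazards survival and censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted Kaplan–Meier estimator used in causal inference gives each subject one weight, fixed at baseline. With propensity score weights, it is in general inconsistent when survival and censoring both depend on covariates. We ask whether other baseline weights can recover the whole survival curve. They can if they make the risk score for censoring independent of the risk score for survival, while preserving the distribution of the latter. When survival and censoring follow proportional hazards models, no other weight function works for all baseline hazards, or even for one pair of baseline hazards satisfying a non-analyticity condition. For bounded log scores and such a pair, consistent baseline weights exist if and only if one value of the censoring score is compatible with every value of the survival score. A convex program then finds them. For Gaussian log scores with correlation $\rho$, we determine the best rate of such weights in the worst case over baseline hazards, up to a factor $n^{o(1)}$. The rate is $n^{-1/2}$ for $|\rho|\le1/\sqrt2$ and slower otherwise, with different exponents for positive and negative $\rho$.

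## 1 Introduction

Adjusted survival curves in observational studies are commonly computed by passing one weight per subject to a Kaplan–Meier (KM) routine (Cole & Hernán 2004; Xie & Liu 2005). We call such weights *static* when they are chosen without using the follow-up data of the subjects being weighted. Static weights define a single pseudo-population, to which any standard survival procedure can be applied.

Xu, Zhang, Gerhard & Tan (2026) showed that propensity score weights do not by themselves ensure consistency. Their guarantees require in addition that censoring be free of the covariates, or alternatively that survival be free of them. When both depend on the covariates, is the failure due to the choice of weights, or to the use of one weight for all times?

Existing remedies change the estimator. One line of work uses censoring weights that vary with time (Robins & Finkelstein 2000) or are evaluated at the observed follow-up time; Chen et al. (2026) compare these constructions. A second line averages conditional KM curves over strata (Murray & Tsiatis 1996). Closest to our work, Zeng (2004) and Hsu & Taylor (2010) smooth or stratify on two Cox risk scores, one for survival and one for censoring. We use the same two scores but keep a single KM curve. To our knowledge, what static weights can achieve in this problem has not been determined.

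We obtain the following results.

- A weight function gives a consistent curve if it makes the two scores independent and preserves the law of the survival score (Proposition 1). The two cases of Xu et al. (2026) are the degenerate ones in which a score is constant. Under proportional hazards for both times, the condition is also necessary, provided that the weight works for all baseline hazards or for one pair with a non-analytic relationship (Proposition 2).

- For bounded log scores and such a pair, the joint support of the scores decides whether consistency is possible. If a geometric condition fails, all static weights have an error bounded away from zero with fixed positive probability, at every sample size (Proposition 3). If it holds, calibrated weights are consistent without a propensity score model (Proposition 4). For linear predictors on a convex support, the condition is explicit (Proposition 5).

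- For Gaussian log scores, we find the exact exponent of the best worst-case rate over all static weights (Proposition 6). The lower bound allows the weights to depend on the true baseline hazards. The weights that attain it do not use them.

Sections 2 and 3 give the setup and review existing static weights. Section 4 characterizes the weights that work, Section 5 treats bounded scores and calibration, and Section 6 treats Gaussian scores. Proofs are in the Supplement.

## 2 Setup

The data are independent copies $(Y_i,\Delta_i,A_i,X_i)$, $i=1,\dots,n$, of a follow-up time, an event indicator, a binary treatment and baseline covariates. We consider treatment 1; treatment 0 is symmetric. Let $U$ and $C$ be the potential event and censoring times under treatment 1, so that $Y=\min(U,C)$ and $\Delta=1\{U\le C\}$ when $A=1$. Assume throughout that
$$A\perp U\mid X,\qquad U\perp C\mid A=1,X,\qquad \pi(X)=P(A=1\mid X)\ge\pi_0>0,$$
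and that $G(t\mid X)=P(C\ge t\mid A=1,X)$ is positive at the horizon $\tau$. The target is $S(t)=P(U>t)$ on $[0,\tau]$. We write $\|\cdot\|$ for the supremum over time and $Q[f]=\int f\,dQ$.

**Static weights.** Let $\mathcal B$ be the $\sigma$-field generated by $\{(A_i,X_i):i\le n\}$ and by any data independent of the sample. Static weights are $\mathcal B$-measurable numbers $p_i\ge0$ that sum to one and vanish when $A_i=0$. They may depend on the true distribution. The weighted KM estimator is
$$\hat S_p(t)=\prod_{u\le t}\left\{1-\frac{\sum_ip_i1\{Y_i=u,\Delta_i=1\}}{\sum_ip_i1\{Y_i\ge u\}}\right\},$$
with $0/0=0$. If no subject receives weight, we set $\hat S_p\equiv1$.

For a law $Q$ of the covariates, draw $X$ from $Q$ and then $(U,C)$ from its law given $(A=1,X)$. Let $S_Q$ be the population KM curve of this distribution. A *weight function* is a function $w(X)\ge0$ with $E(\pi w)=1$. The weights $p_i\propto A_iw(X_i)$ give the limit $S_{Q_w}$, where $dQ_w=\pi w\,dP$. We call $w$ *valid* if $S_{Q_w}=S$ on $[0,\tau]$.

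**Proportional hazards.** From Section 4.2 onward we assume
$$P(U>t\mid X)=e^{-a(X)\Lambda(t)},\qquad G(t\mid X)=e^{-b(X)M(t)},$$
with continuous cumulative baseline hazards and $0<\Lambda(\tau)<\infty$. The positive variables $a=a(X)$ and $b=b(X)$ are the survival and censoring scores. Rescale them so that $\Lambda(\tau)=1$ and $M(\tau)\le1$.

The KM estimator is almost surely unchanged when time is measured by $\Lambda$. We may therefore take $\tau=1$ and
$$P(U>t\mid X)=e^{-ta},\qquad G(t\mid X)=e^{-h(t)b},\qquad 0\le t\le1, \tag{1}$$
where $h=M\circ\Lambda^{-1}$ and $\Lambda^{-1}(u)=\inf\{t:\Lambda(t)\ge u\}$. We call $h$ the *censoring clock*. It ranges over the class $\mathcal H$ of nondecreasing, left-continuous functions with $h(0)=0$ and $h(1)\le1$. A jump of $h$ represents a period with censoring but no events.

The grouped model of Prentice & Gloeckler (1978) corresponds to a step function $h$, with the estimator read at the grid points, because the KM product telescopes between censoring times. Our upper bounds thus cover discrete time as well.

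## 3 Existing static weights

The standard choice is $w=1/\pi$, which gives $Q_w=P$. Its fitted versions, by maximum likelihood or by calibration (Tan 2020), are static weights in our sense. In discrete time, Xu et al. (2026) represent the resulting KM estimator as an augmented inverse probability weighted estimator. They deduce consistency in two cases: when the propensity score model is correct and $G(t\mid X)$ is free of $X$, and when $P(U>t\mid X)$ is free of $X$.

A weight that ignores the outcome cannot do much better. Suppose that $w$ is valid for every conditional law of $U$. Fix $t\in(0,\tau]$ and a set $B$, and let $U=t$ if $X\in B$ and $U>\tau$ otherwise. Validity gives
$$\frac{E\{\pi wG(t\mid X)1_B(X)\}}{E\{\pi wG(t\mid X)\}}=P(X\in B).$$
As $B$ is arbitrary, $\pi wG(t\mid X)$ is almost surely constant for each $t$. Hence the censoring hazard cannot depend on $X$ after time zero. To handle general covariate-dependent censoring, a static weight must use information about survival.

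## 4 Characterizing static weights

### 4.1 Decoupling the two scores

Say that $Q$ is *decoupled* if, under $Q$, the score $a$ has its population law and is independent of $b$.

**Proposition 1.** *Suppose that the law of $U$ given $X$ depends on $X$ only through $a(X)$, and that the law of $C$ given $(A=1,X)$ depends on $X$ only through $b(X)$. The scores may be vectors, and model (1) is not required. If $Q_w$ is decoupled, then $w$ is valid.*

If $b$ has conditional density $f(b\mid a)$, one may take
$$w(X)=\frac{r(b)}{\pi(X)\,f(b\mid a)}, \tag{2}$$
where $r$ is any density that vanishes wherever $f(\cdot\mid a)$ does, for almost every $a$. The factor $r(b)/f(b\mid a)$ has the form of the stabilized weight for a continuous exposure (Robins, Hernán & Brumback 2000), with the censoring score in the role of the exposure. It involves neither time nor the baseline hazards.

If $b$ is constant, then $w=1/\pi$ decouples the scores. If $a$ is constant, then every weight function does. These are the two cases of Section 3.

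### 4.2 Necessity under proportional hazards

Under model (1), $S_Q$ depends on $Q$ only through the law of $(a,b)$, so we also use $Q$ for a law of the scores. Put $S(\lambda)=E(e^{-\lambda a})$ and $m(\lambda)=-S'(\lambda)/S(\lambda)$ for all $\lambda>0$, and define
$$L_Q(\lambda,\mu)=Q[e^{-\lambda a-\mu b}],\qquad F_Q(\lambda,\mu)=Q[e^{-\lambda a-\mu b}\{a-m(\lambda)\}].$$
The hazard of $S_Q$ at $t$ is $Q[ae^{-ta-h(t)b}]/L_Q(t,h(t))$. Therefore
$$\log S_Q(t)-\log S(t)=-\int_0^t\frac{F_Q(u,h(u))}{L_Q(u,h(u))}\,du. \tag{3}$$

Validity asks only that $F_Q$ vanish along one curve, whereas decoupling makes it vanish everywhere. The two requirements can nevertheless coincide. Call the clock *rigid* if either of the following holds.

- (R1) On some open interval, $h$ is continuous and is real-analytic on no subinterval.
- (R2) The scores are bounded, and $h(t)=ct^\nu$ with $c>0$ and $\nu>0$ irrational.

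Every clock is a uniform limit of clocks satisfying (R1), since it can be modified on a short interval around a continuity point. Condition (R2) covers Weibull baselines whose shape parameters have an irrational ratio.

**Proposition 2.** *Assume model (1), and let $Q$ be a law on the support of $(a,b)$ in $(0,\infty)^2$. If $S_Q=S$ for every clock in $\mathcal H$, or for one rigid clock, then $Q$ is decoupled.*

For a rigid clock, Proposition 1 thus describes all valid weight functions, including those chosen with knowledge of the clock. A valid weight function exists if and only if $P_a\otimes r$ is absolutely continuous with respect to the law of $(a,b)$ for some law $r$, where $P_a$ is the law of $a$.

The second assertion of Proposition 2 fails without some condition on the clock. Let $b=a$ be uniform on $[1,2]$ and $h(t)=t$. Let $Q$ give $a$ the triangular law of the mean of two independent copies. Then $Q[e^{-2ta}]=S(t)^2$, so the hazard of $S_Q$ is $m(t)$. The corresponding weight function is valid for this clock, although it does not decouple the scores.

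## 5 Calibrating static weights with bounded scores

In this section the support $\mathcal K$ of $(a,b)$ is a compact subset of $(0,\infty)^2$, and $\mathcal K_a$ is the support of $a$. Weights that change with $n$ may be consistent even when no valid weight function exists. The relevant requirement is the *chord condition*
$$\mathcal K_a\times\{b_0\}\subset\mathcal K\quad\text{for some }b_0. \tag{4}$$

### 5.1 When no static weights work

**Proposition 3.** *Assume model (1) with a rigid clock and compact $\mathcal K$. If (4) fails, there is $c>0$ such that, for every $n$ and all static weights $p$,*
$$P\big(\|\hat S_p-S\|\ge c\big)\ge c.$$

The result covers propensity score, matching and balancing weights, however flexibly they are fitted. It concerns static weighting only: $S$ remains identified, and censoring probabilities are bounded away from one.

### 5.2 Calibrated weights

Let $\hat a$ and $\hat b$ be estimates of the normalized scores from an independent sample, with error $e_n=\sup_x\{|\hat a(x)-a(x)|+|\hat b(x)-b(x)|\}$. Write $\hat a_i=\hat a(X_i)$ and $\hat b_i=\hat b(X_i)$. Using subjects from both arms, put
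$$\hat m(\lambda)=\sum_i\hat a_ie^{-\lambda\hat a_i}\Big/\sum_ie^{-\lambda\hat a_i}.$$
Define $\hat p$ as the minimizer, over probability vectors on the treated subjects, of the convex function
$$J(p)=\sup_{0\le\lambda,\mu\le1}\Big|\sum_ip_i\,e^{-\lambda\hat a_i-\mu\hat b_i}\{\hat a_i-\hat m(\lambda)\}\Big|+\|p\|_2. \tag{5}$$
Trading imbalance against dispersion follows Zubizarreta (2015), and optimizing weights for independence follows Huling, Greifer & Chen (2024). Here the balance functions are dictated by (3).

**Proposition 4.** *Assume model (1) with any clock in $\mathcal H$, compact $\mathcal K$, and $e_n=o_p(1)$.*

*(i) If (4) holds, then $\|\hat S_{\hat p}-S\|=o_p(1)$.*

*(ii) If some weight function with $E(w^2)<\infty$ decouples the scores, then $\|\hat S_{\hat p}-S\|=O_p(n^{-1/2}+e_n)$.*

For a rigid clock, Propositions 3 and 4 show that (4) is necessary and sufficient for the existence of uniformly consistent static weights. The weights $\hat p$ remove confounding and censoring bias together, with no model for $\pi$ or $f(b\mid a)$. They rely on both scores, so we do not claim double robustness. Nor do we treat variance estimation with estimated scores.

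For linear predictors, the chord condition can be read from the coefficients.

**Proposition 5.** *Let $\log a=\alpha_0+\alpha^{\mathrm T}X$ and $\log b=\beta_0+\beta^{\mathrm T}X$, where $X$ has compact convex support $\mathcal X$. Put $\omega(v)=\max_{\mathcal X}v^{\mathrm T}x-\min_{\mathcal X}v^{\mathrm T}x$. Then (4) holds if and only if $\omega(\alpha+z\beta)\ge\omega(\alpha)$ for all real $z$.*

For a ball, the condition is $\alpha^{\mathrm T}\beta=0$. For the cube $[-1,1]^d$, it is
$$\Big|\sum_{j:\alpha_j\ne0}\beta_j\,\mathrm{sign}(\alpha_j)\Big|\le\sum_{j:\alpha_j=0}|\beta_j|.$$
Thus the covariates that affect only censoring must be strong enough to offset the net effect of the prognostic covariates on censoring.

## 6 Optimal rates with Gaussian scores

Suppose now that
$$\log a=\alpha_0+\sigma_1Z_1,\qquad\log b=\beta_0+\sigma_2Z_2, \tag{6}$$
where $\sigma_1,\sigma_2>0$ and $(Z_1,Z_2)$ is standard bivariate normal with correlation $\rho\in(-1,1)$. This is the case of Cox models with Gaussian covariates.

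Valid weight functions always exist here, but they may be too variable. Take $r$ in (2) so that $Z_2$ is uniform on $[-1,0]$. A Gaussian integral shows that $E(w^2)<\infty$ exactly when $\rho^2<1/2$, and Lemma S1 then gives the rate $n^{-1/2}$. By contrast, the censoring-weighted term $A1\{Y\ge t\}/\{\pi G(t\mid X)\}$ has infinite variance whenever $h(t)>0$, because $E(e^{h(t)b}\mid a)=\infty$.

To find the best rate for every $\rho$, define $\mathcal R_n(p,h)=(E\|\hat S_p-S\|^2)^{1/2}$ and
$$\kappa(\rho)=\begin{cases}\dfrac{4\rho^2(1-\rho^2)}{1+4\rho^2(1-\rho^2)},&\rho<-1/\sqrt2,\\[2mm] 1/2,&|\rho|\le1/\sqrt2,\\[1mm] 1-\rho^2,&\rho>1/\sqrt2.\end{cases}$$

**Proposition 6.** *Assume (1) and (6), with the law of $(A,X)$ and the scores fixed and known. With infima taken over all static weights, as $n\to\infty$,*
$$\inf_p\,\sup_{h\in\mathcal H}\mathcal R_n(p,h)=n^{-\kappa(\rho)+o(1)},\qquad \sup_{h\in\mathcal H}\,\inf_p\mathcal R_n(p,h)=n^{-\kappa(\rho)+o(1)}.$$

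**Table 1.** The exponent in Proposition 6.

| $\rho$ | $-0.95$ | $-0.9$ | $-0.8$ | $-0.7$ to $0.7$ | $0.8$ | $0.9$ | $0.95$ |
|---|---|---|---|---|---|---|---|
| $\kappa(\rho)$ | 0.26 | 0.38 | 0.48 | 0.50 | 0.36 | 0.19 | 0.10 |

The second equality says that knowing the baseline hazards does not improve the worst-case exponent. Particular clocks can be easier, and the clock used in our lower bound for $\rho<-1/\sqrt2$ depends on $n$.

The asymmetry can be understood as follows. For positive $\rho$, high-risk subjects are heavily censored, and the few who remain determine the rate. For negative $\rho$, high-risk subjects are lightly censored. The weights can then move the rest of the pseudo-population toward light censoring, until too few typical subjects are left. The first exponent balances these two shortages.

---

# Supplementary Material

## I A bound on sampling error

The following lemma combines standard tools. It is used conditionally on $\mathcal B$ with $\xi_i=p_i$, in which case $S^\circ=S_{Q_p}$ for $Q_p=\sum_ip_i\delta_{X_i}$. It is also used with $\xi_i=A_iw(X_i)/n$, in which case $S^\circ=S_{Q_w}$.

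**Lemma S1.** *Let $(\xi_i,Y_i,\Delta_i)$ be independent, with $\xi_i\ge0$ and $\sum_iE\xi_i=1$. Put $\hat N(t)=\sum_i\xi_i1\{Y_i\le t,\Delta_i=1\}$ and $\hat R(t)=\sum_i\xi_i1\{Y_i\ge t\}$, with expectations $N$ and $R$. Let $\hat S$ and $S^\circ$ be the product-limit curves of $d\hat H=d\hat N/\hat R$ and $dH=dN/R$. On any interval $[0,t^*]$ with $r=R(t^*)>0$,*
$$\big(E\|\hat S-S^\circ\|^2\big)^{1/2}\le120\,r^{-2}\Big(\sum_iE\xi_i^2\Big)^{1/2}.$$

**Proof.** Let $D=\|\hat N-N\|+\|\hat R-R\|$. Symmetrize, condition on the data, and sort by $Y_i$. Each symmetrized process is then a sequence of partial sums of independent signed terms. Doob's inequality gives $(ED^2)^{1/2}\le8(\sum_iE\xi_i^2)^{1/2}$.

Suppose $D\le r/2$, and write
$$\hat H-H=\int(1/\hat R-1/R)\,d\hat N+\int R^{-1}\,d(\hat N-N).$$
The first term is at most $3D/r^2$ in absolute value. By integration by parts, the second is at most $2D/r$. The Duhamel identity (Gill & Johansen 1990) states that
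$$\hat S(t)-S^\circ(t)=-\int_0^t\hat S(u-)\prod_{(u,t]}(1-dH)\;d(\hat H-H)(u).$$
The integrand is a product of two monotone functions with values in $[0,1]$. Hence $\|\hat S-S^\circ\|\le3\|\hat H-H\|\le15D/r^2$. This last bound is trivial when $D>r/2$. ∎

## II Technical details for Sections 4 and 5

**Proof of Proposition 1.** In the distribution generated by a decoupled $Q$,
$$\Pr(U>s,C\ge t)=Q[P(U>s\mid a)\,G(t\mid b)]=S(s)\,Q[G(t\mid b)].$$
Thus $U$ and $C$ are independent, and $U$ has survival function $S$. Its population KM curve is therefore $S$. ∎

**Proof of Proposition 2.** The function $F=F_Q$ is real-analytic on $(0,\infty)^2$. By (3), $S_Q=S$ implies $F(t,h(t))=0$ for almost every $t$. We first show that $F\equiv0$ in each case.

If $S_Q=S$ for every clock, use the clocks equal to a constant $\mu\in(0,1)$ for $t>0$. Then $F$ vanishes on $(0,1)^2$, and hence everywhere.

Under (R1), let $I$ be the given interval. Since $h$ is constant on no subinterval, it is strictly increasing and positive on $I$. By continuity, $F$ vanishes on the graph of $h$ over $I$. Suppose $F\not\equiv0$, and choose a partial derivative of least order that does not vanish identically on this graph. Its order is at least one. Hence some partial derivative of the preceding order vanishes on the graph and has nonzero gradient at one of its points.

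By the analytic implicit function theorem, near that point either $h(t)=\phi(t)$ or $t=\phi(h(t))$, with $\phi$ analytic. In the second case $\phi$ is nonconstant, so $\phi'(h(t))\ne0$ at some nearby $t$, and $h=\phi^{-1}$ is analytic there. Both cases contradict (R1).

Under (R2), $F$ has a convergent expansion $\sum f_{jk}\lambda^j\mu^k$ near the origin. Thus $\sum f_{jk}c^kt^{j+\nu k}=0$ for small $t>0$. The exponents are distinct, and finitely many lie below any bound. A nonzero term of least exponent would dominate as $t\downarrow0$. So all $f_{jk}$ vanish, and $F\equiv0$.

Finally, $F\equiv0$ says that $\partial_\lambda\log L_Q(\lambda,\mu)=\partial_\lambda\log S(\lambda)$. Integrating and letting the lower limit tend to zero gives $L_Q(\lambda,\mu)=S(\lambda)\,Q[e^{-\mu b}]$. By uniqueness of Laplace transforms, $Q$ is decoupled. ∎

**Proof of Proposition 3.** The laws on $\mathcal K$ form a weakly compact set, on which $L_Q(1,1)\ge r_0$ for some $r_0>0$. By (3) and dominated convergence, $Q\mapsto\|S_Q-S\|$ is continuous.

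If this function vanished at $Q$, Proposition 2 would make $Q$ decoupled. Its support $\mathcal K_a\times\operatorname{supp}(Q_b)$ would lie in $\mathcal K$, giving (4). Hence $\eta=\min_Q\|S_Q-S\|>0$.

Choose $\epsilon\in(0,1)$ with $120r_0^{-2}\sqrt\epsilon\le\eta/4$, and condition on $\mathcal B$. If no subject has weight, the error is $1-S(1)>0$. If $\max_ip_i\le\epsilon$, then $\|p\|_2^2\le\epsilon$. Lemma S1 and Chebyshev's inequality then give $\|\hat S_p-S\|\ge\eta/2$ with probability at least $3/4$.

Otherwise some $p_i>\epsilon$. That subject has an observed event at a time $T\le1$ with probability at least $\min_{\mathcal K}(1-e^{-a})e^{-b}>0$. On this event, $\hat S_p(T)\le(1-\epsilon)\hat S_p(T-)$. Since $S$ is continuous, $\|\hat S_p-S\|\ge\epsilon S(1)/2$. Take $c$ to be the least of these constants. ∎

**Proof of Proposition 4.** For any square-integrable $V$, the sample mean of $Ve^{-\lambda a-\mu b}$ is within $O_p(n^{-1/2})$ of its expectation, uniformly over $[0,1]^2$. To see this, expand the exponential and bound the standard deviation of each coefficient. These bounds are summable because the scores are bounded.

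This fact and Lipschitz continuity on compact sets give $\sup_{\lambda\le1}|\hat m-m|=O_p(n^{-1/2}+e_n)$. Consequently, uniformly in $p$,
$$J(p)=\sup_{[0,1]^2}|F_{Q_p}|+\|p\|_2+O_p(n^{-1/2}+e_n).$$
The weights $\hat p$ are $\mathcal B$-measurable. By (3) and Lemma S1,
$$\|\hat S_{\hat p}-S\|=O_p\{J(\hat p)+n^{-1/2}+e_n\}.$$
Compare $\hat p$ with $p_i\propto A_iw(X_i)$ for a square-integrable weight function $w$. The opening fact, with $V=Aw$ and $V=Awa$, yields
$$J(\hat p)\le\sup_{[0,1]^2}|F_{Q_w}|+O_p(n^{-1/2}+e_n). \tag{S1}$$
If $Q_w$ is decoupled, then $F_{Q_w}\equiv0$. This proves (ii).

For (i), fix $\epsilon>0$ and partition $\mathcal K_a$ into finitely many nonempty sets $I_j$ of diameter at most $\epsilon$. Let $B_j$ be the ball of radius $\epsilon$ about a point of $I_j\times\{b_0\}$. By (4), each $B_j$ has positive probability. Define a bounded weight function by
$$\pi w=\sum_jP(a\in I_j)\,\frac{1\{(a,b)\in B_j\}}{P\{(a,b)\in B_j\}}.$$
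The law of the scores under $Q_w$ can be coupled within distance $2\epsilon$ to the decoupled law $P_a\otimes\delta_{b_0}$. Thus $\sup|F_{Q_w}|=O(\epsilon)$. As $\epsilon$ is arbitrary, (S1) gives $J(\hat p)=o_p(1)$. ∎

**Proof of Proposition 5.** The support of the log scores is an affine image of $\mathcal X$, and is convex. So (4) holds if and only if some maximizer $x_+$ and some minimizer $x_-$ of $\alpha^{\mathrm T}x$ satisfy $\beta^{\mathrm T}(x_+-x_-)=0$.

The function $\omega$ is the support function of $\mathcal X-\mathcal X$. Hence the subdifferential of the convex function $z\mapsto\omega(\alpha+z\beta)$ at zero is the set of all values $\beta^{\mathrm T}(x_+-x_-)$. It contains zero if and only if $z=0$ is a minimizer. ∎

## III Proof of Proposition 6

Since $\sup\inf\le\inf\sup$, it suffices to bound the first quantity in the proposition from above and the second from below.

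**Notation.** Put $\ell=\sqrt{2\log n}$, so that $e^{O(\ell)}=n^{o(1)}$. The density of $(Z_1,Z_2)$ at $(u\ell,v\ell)$ is a constant times $n^{-\psi(u,v)}$, where
$$\psi(u,v)=\frac{u^2-2\rho uv+v^2}{1-\rho^2}.$$
Write $\kappa=\kappa(\rho)$ and $x=\sqrt\kappa$. Let $y=0$ if $\rho\ge-1/\sqrt2$. If $\rho<-1/\sqrt2$, let $y=x(2\rho^2-1)/(2|\rho|)$. In this case, substitution gives
$$\frac{y^2}{1-\rho^2}=1-2x^2,\qquad\psi(x,-y)=1,\qquad0<y<|\rho|x. \tag{S2}$$
For every $\rho$,
$$\psi(u,-y)-2u^2\le1-2\kappa,\qquad0\le u\le x. \tag{S3}$$
Indeed, if $\rho^2\le1/2$, the left side is nonpositive. Otherwise it is convex in $u$, and the inequality holds at both endpoints.

### III.1 Upper bound

Fix a small $\eta>0$. We construct a law for $a$ that keeps $Z_1$ in $[-\eta\ell,x\ell]$ and changes $S$ by only $O(n^{-\kappa})$. The upper tail is discarded, and the lower tail is replaced by moment matching.

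Let $d=\lceil3\log n/\log\log n\rceil$. Then $2^d/d!\le n^{-2}$ for large $n$, and $e^{O(d)}=n^{o(1)}$. Let $P_j$ be the orthonormal Legendre polynomials on $[1,2]$. For $j<d$ they are bounded by $e^{O(d)}$ on $[0,2]$. Define
$$k_n(s)=\sum_{j<d}E[P_j(a)1\{Z_1<-\eta\ell\}]\,P_j(s),\qquad1\le s\le2.$$
Then $\sup|k_n|\le n^{-\eta^2+o(1)}\to0$. For every polynomial $q$ of degree less than $d$,
$$\int_1^2q(s)k_n(s)\,ds=E[q(a)1\{Z_1<-\eta\ell\}].$$
By Taylor's theorem, the same identity holds for $q(s)=e^{-ts}$, $t\le1$, up to an error $2n^{-2}$.

Restrict the lognormal density of $a$ to $\{-\eta\ell\le Z_1\le x\ell\}$ and add $k_n$ on $[1,2]$. For large $n$ the result is nonnegative, because the lognormal density is bounded below on $[1,2]$. Its mass is $1-P(Z_1>x\ell)\ge1-n^{-\kappa}$. After normalization, it is at most three times the original density, and its Laplace transform is within $O(n^{-\kappa})$ of $S$ on $[0,1]$.

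Let $Q$ give $a$ this law, with $Z_2$ independent and uniform on $[-y\ell-1,-y\ell]$. By independence, $S_Q(t)=Q[e^{-ta}]$ for every clock. Thus $\|S_Q-S\|=O(n^{-\kappa})$. Also $L_Q(1,1)$ is bounded below, since $b\le e^{\beta_0}$ under $Q$.

Let $\pi w$ be the density of $Q$ with respect to the law of the scores. By (S3),
$$E(Aw^2)\le n^{o(1)}\max_{-\eta\le u\le x}n^{\psi(u,-y)-2u^2}\le n^{1-2\kappa+O(\eta)+o(1)}.$$
Lemma S1 gives $\sup_h\mathcal R_n\le n^{-\kappa+O(\eta)+o(1)}$. As $\eta$ is arbitrary, the upper bound follows.

### III.2 Lower bound

Fix $\kappa'\in(\kappa,1)$. In each case below we specify a clock and suppose that some static weights have $\mathcal R_n\le n^{-\kappa'}$ for infinitely many $n$. We derive a contradiction for large such $n$.

**A test function.** Choose $x<x_1<x_2<\sqrt{\kappa'}$. Write $\bar a(z)=e^{\alpha_0+\sigma_1z\ell}$ and $\bar b(z)=e^{\beta_0+\sigma_2z\ell}$. Set
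$$\delta=1/\bar a(x_2),\qquad k=\left\lceil\frac{\ell}{\sigma_1(x_2-x_1)}\right\rceil,\qquad t_1=2k\delta,\qquad g(a)=(1-e^{-\delta a})^k.$$
Then $t_1\to0$ and $t_1=n^{-o(1)}$. The function $g$ is a linear combination of $e^{-j\delta a}$, $0\le j\le k$, whose absolute coefficients sum to $2^k=n^{o(1)}$. Since $g\le(\delta a)^k$,
$$g(a)\le n^{-2}\quad\text{when }Z_1\le x_1\ell. \tag{S4}$$
Put $G_0=E\{g(a)\}$ and $G_1=E\{g(a)e^{-t_1a}\}$. Then
$$n^{-x_2^2-o(1)}\le G_1\le G_0\le n^{o(1)}G_1. \tag{S5}$$
For the first inequality, restrict to $1\le\delta a\le2$. This event has probability $n^{-x_2^2+o(1)}$, and the integrand on it is at least $e^{-O(k)}$. The last inequality follows from $G_0\le e^{2k}G_1+P(\delta a>1)$.

**Case 1: $\rho>1/\sqrt2$.** Take $h(t)=1$ for $t>0$. Each treated subject is either censored at zero or, with probability $e^{-b}$, not censored before time 1.

If $b>2\log n$, then $e^{-b}<n^{-2}$. If $b\le2\log n$ and $Z_1>x_1\ell$, then $Z_1-\rho Z_2\ge x_1\ell-O(\log\ell)$. Hence the expected number of uncensored treated subjects with $Z_1>x_1\ell$ is at most
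$$n^{-1}+n^{1-x_1^2/(1-\rho^2)+o(1)}\to0.$$

Condition on $\mathcal B$ and on the set of uncensored subjects, in the event that none has $Z_1>x_1\ell$. If they carry no weight, the error is $1-S(1)$. Otherwise the conditional mean of $\hat S_p(t)$ is $Q'[e^{-ta}]$, where $Q'$ is their renormalized weighted law. By (S4), $Q'[g]\le n^{-2}$. So at some time $j\delta$, $j\le k$, the absolute conditional bias is at least
$$2^{-k}(G_0-n^{-2})\ge n^{-x_2^2-o(1)}.$$
Since $x_2^2<\kappa'$, this is a contradiction.

**Case 2: $|\rho|\le1/\sqrt2$.** Put $\mu=1/\bar b(2)$ and take $h(t)=\mu1\{t>t_1\}$. With probability at least $3/4$, the root mean squared error given $\mathcal B$ is at most $\epsilon=2n^{-\kappa'}$. With probability tending to one, every subject has $|Z_1|,|Z_2|\le2\ell$. Fix a realization of $\mathcal B$ with both properties. The weights are then not all zero, and we write $Q=Q_p$.

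For $t\le t_1$ we have $\hat S_p(t)=\sum_ip_i1\{U_i>t\}$. Its conditional bias satisfies
$$|Q[e^{-ta}]-S(t)|\le\epsilon,\qquad0\le t\le t_1. \tag{S6}$$
At $t_0=1/\bar a(2)\le t_1$, every $t_0a_i$ lies in $[e^{-4\sigma_1\ell},1]$. Each indicator therefore has conditional variance at least $n^{-o(1)}$. It follows that
$$\|p\|_2\le n^{-\kappa'+o(1)}. \tag{S7}$$
This contradicts $\|p\|_2\ge n^{-1/2}$, because $\kappa'>1/2$.

**Case 3: $\rho<-1/\sqrt2$.** Use the clock and notation of Case 2. The derivations of (S6) and (S7) still apply. We show that the weighted high-risk subjects must be censored at nearly the average weighted rate, and that the sample makes this impossible.

*Step 1: the available subjects.* By (S2), we can choose $y_1\in(0,y)$ with $1-y_1^2/(1-\rho^2)<2x_1^2$. Put $B=16E(a)$. With probability tending to one:

- (a) no subject has both $Z_1>x_1\ell$ and $Z_2\ge-y\ell$;
- (b) at most $n^{2x_1^2}$ subjects have both $a\le B$ and $Z_2\le-y_1\ell$.

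For (a), (S2) shows that both partial derivatives of the convex function $\psi$ are positive at $(x,-y)$, where $\psi=1$. So the minimum $\psi_*$ of $\psi$ over $\{u\ge x_1,v\ge-y\}$ exceeds one. By a separating half-plane, the corresponding region has probability at most $n^{-\psi_*}=o(1/n)$.

For (b), such a subject has $Z_2-\rho Z_1\le-y_1\ell+O(1)$. This event has probability $n^{-y_1^2/(1-\rho^2)+o(1)}$, and Markov's inequality applies. We may thus assume that our realization also satisfies (a) and (b).

*Step 2: the average censoring rate.* By (S6),
$$Q(a>B)\,(1-e^{-t_1B})\le t_1E(a)+\epsilon\le2t_1E(a),$$
so $Q(a>B)\le1/4$. By (S7) and the Cauchy–Schwarz inequality, the subjects in (b) have total weight at most $n^{x_1^2-\kappa'+o(1)}\to0$. Hence $Q(a\le B,Z_2>-y_1\ell)\ge1/2$.

Let $q=1-e^{-\mu b}$, the probability that $C=t_1$. Every subject has $\mu b\le1$, and so $\mu b/2\le q\le\mu b$. Therefore
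$$\bar q:=\frac{Q[qe^{-t_1a}]}{Q[e^{-t_1a}]}\ge\frac{\mu\,\bar b(-y_1)}5=n^{-o(1)}. \tag{S8}$$

*Step 3: the curve after $t_1$.* For $t\in[t_1,2t_1]$,
$$S_Q(t)=\frac{Q[(1-q)e^{-ta}]}{1-\bar q}.$$
The expected weight at risk at $2t_1$ is bounded below, since $Q(a\le B)\ge3/4$ and $\mu b\le1$. Lemma S1, (S7) and the bound on the conditional error give $|S_Q-S|\le n^{-\kappa'+o(1)}$ on $[0,2t_1]$. Expanding $g$, we obtain
$$Q[(1-q)ge^{-t_1a}]=(1-\bar q)G_1+O(n^{-\kappa'+o(1)}). \tag{S9}$$

*Step 4: the curve before $t_1$.* Define $f(z)=Q[ge^{-za}]-E(ge^{-za})$. This function is holomorphic for $\operatorname{Re}z>0$ and continuous up to the boundary. By (S6), $|f|\le2^k\epsilon$ on $[0,k\delta]$. In particular, $Q[g]\le2G_0$ by (S5). Hence $|f|\le3G_0$ on the half-plane.

We use the two-constants theorem (Ransford 1995, Section 4.3). It states that if a holomorphic function is bounded by $M_1$ on a domain, and by $M_0\le M_1$ at a part of the boundary having harmonic measure $\theta$ at $z$, then $|f(z)|\le M_0^\theta M_1^{1-\theta}$.

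Apply this to the half-plane slit along $[0,k\delta]$, at $z=t_1=2k\delta$. By scale invariance, the harmonic measure $\theta$ of the slit is a positive absolute constant. With (S5), we get
$$|f(t_1)|\le3G_0(2^k\epsilon/G_0)^\theta\le G_1\,n^{-\theta(\kappa'-x_2^2)+o(1)}.$$
Thus, for a fixed $\zeta$ with $0<\zeta<\theta(\kappa'-x_2^2)$,
$$Q[ge^{-t_1a}]=G_1\{1+O(n^{-\zeta})\}. \tag{S10}$$

*Step 5: the contradiction.* Subtract (S9) from (S10), and use (S5) and (S8):
$$Q[qge^{-t_1a}]=G_1\{\bar q+O(n^{-\zeta})\}=\bar qG_1\{1+o(1)\}.$$
On the other hand, split the subjects according to whether $Z_1\le x_1\ell$. By (S4), property (a) and (S10),
$$Q[qge^{-t_1a}]\le n^{-2}+2\mu\,\bar b(-y)\,G_1.$$
The right side is $o(\bar qG_1)$, because $\bar qG_1\ge n^{-1-o(1)}$ and $\bar b(-y)/\bar b(-y_1)\to0$. This contradiction completes Case 3.

As $\kappa'>\kappa$ was arbitrary, the lower bound follows. ∎
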